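# AINV$\mathcal K$ Preconditioners for Symmetric Indefinite Linear Systems: a Short Proof of their Spectral Properties

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short, self-contained proof of the main theorem of Fasano and Roma on the AINV$\mathcal K$ preconditioners, and of its companion theorem on eigenvalues. These preconditioners are built from $h$ steps of a Krylov-subspace method, and depend on two parameters $a$, $\delta$ and on a scaling matrix. The proof rests on one observation: without scaling, the *inverse* of the preconditioner satisfies a Lanczos relation with the same vectors as the system matrix. Subtracting the two relations gives the clustered eigenvalues. Applying each of them twice before subtracting gives the clustered singular values. The hypotheses for the latter result are the original ones: $h$ is less than the order of the system, there is no scaling, and the projected matrix is positive definite or its absolute value is defined spectrally. Under them we obtain at least $h-2$ singular values equal to $1/\delta^2$, for every $a$ for which the preconditioner exists. The original count for $a\ne0$ was $h-3$, and we show that $h-2$ is attained.

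**Keywords:** Approximate inverse preconditioners, symmetric indefinite matrices, Lanczos relation, clustering of singular values.

## 1 Introduction

This paper concerns the preconditioning of the linear system
$$Ax=b,\qquad A=A^T\in\mathbb R^{n\times n},$$
where $A$ may be indefinite. After $h$ steps, a Krylov-subspace solver has produced an orthonormal basis and a small projection of $A$. Fasano and Roma [4] turn these data into a class of preconditioners, called AINV$\mathcal K$.

Their main result [4, Theorem 3.1] describes when a member $M$ of the class is nonsingular or positive definite, and shows that many singular values of $MA$ take a prescribed value. A second result [4, Theorem 3.3] treats the eigenvalues of $MA$. The difficult part is the statement on singular values, which is obtained in [4] by a long block expansion of $MA^2M$.

Here we work with $M^{-1}$ in place of $M$. On the Krylov subspace, $M^{-1}$ obeys a recurrence of the same form as $A$, so that the long expansion is replaced by the subtraction of two lines. The same recurrence gives the eigenvectors needed for the second theorem. We prove all the items of both theorems, using only elementary linear algebra and no result from [4].

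Turning to earlier work, the class goes back to [3], and a related preconditioner is studied in [5]. Later developments are [6], for positive definite systems, and [1], for indefinite ones. We have not examined the proofs in those four papers, so our comparisons refer to [4].

Some of the ideas used below are well known. Replacing an indefinite matrix by an absolute value, so that the preconditioned eigenvalues are $\pm1$, appears in Gill, Murray, Ponceleón and Saunders [7] for block factorizations, and in Vecharynski and Knyazev [9] for the spectral decomposition. Proving clustering by exhibiting a subspace on which the preconditioner inverts $A$ is familiar from deflation [2] and from limited memory preconditioners [8]. Our step is to apply this last idea to the *squares* of $A$ and $M^{-1}$, through their parallel recurrences.

Section 2 fixes the setting, and Section 3 contains the two theorems. Section 4 shows that the counts $h-2$ are attained, Section 5 compares the argument with that of [4], and Section 6 concludes. The routine items of the main theorem are checked in the Appendix.

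We write $\Lambda[C]$ for the spectrum of $C$, and $C\succ0$ when $C$ is symmetric positive definite. The smallest and largest eigenvalues of $A$ are $\lambda_m(A)$ and $\lambda_M(A)$. The $i$-th unit vector is $e_i$, and $\|\cdot\|$ is the Euclidean norm. Eigenvalues and singular values are counted with multiplicity.

## 2 Preliminaries

The number $h\le n$ of steps is fixed throughout. We therefore write $R$, $T$, $u$, $\rho$ for the quantities $R_h$, $T_h$, $u_{h+1}$, $\rho_{h+1}$ of [4], and we put $e=e_h\in\mathbb R^h$.

### 2.1 The Lanczos relation and the matrix $|T|$

**Assumption 2.1 [Krylov Data]** *The matrix $R=(u_1\cdots u_h)\in\mathbb R^{n\times h}$ has orthonormal columns, and $T=R^TAR$ is nonsingular. If $h\le n-1$, there are a scalar $\rho$ and a unit vector $u$, with $R^Tu=0$, such that*
$$AR=RT+\rho\,ue^T. \tag{2.1}$$
*Moreover, a decomposition*
$$T=X\Theta X^T,\qquad \Theta=\mathrm{diag}\{\theta_1,\dots,\theta_h\},$$
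*is chosen in one of the following two ways.*

*(F) $T=LBL^T$, where $L$ is unit lower triangular and $B$ is block diagonal with blocks of order 1 or 2. Each block is diagonalized orthogonally, giving $B=U\Theta U^T$ with the $1\times1$ blocks of $U$ equal to $1$. Then $X=LU$.*

*(E) $X$ is an orthogonal matrix of eigenvectors of $T$.*

In both cases $X$ is nonsingular, and we set
$$S=|T|\stackrel{\rm def}{=}X\,\mathrm{diag}\{|\theta_1|,\dots,|\theta_h|\}\,X^T\succ0,\qquad \sigma_i=\mathrm{sgn}(\theta_i).$$
If $T\succ0$ then all the $\theta_i$ are positive, so that $S=T$. In case (E), both $S^2$ and $T^2$ equal $X\Theta^2X^T$. Hence
$$S^2=T^2\qquad\text{if } T\succ0 \text{ or (E) holds.} \tag{2.2}$$

**Remark 2.1** Cases (F) and (E) cover what [4] calls *factorizable* and *not factorizable*, respectively, and $S$ is the matrix $|T_h|$ defined there. Assumption 2.1 is weaker than its counterpart in [4], since we do not need $T$ to be tridiagonal or irreducible, nor $L$ to be bidiagonal.

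## 3 The class AINV$\mathcal K$: basic spectral properties

Let $a\in\mathbb R$ and $\delta\ne0$, and define
$$W=\begin{pmatrix}\delta^2S&ae\\ ae^T&1\end{pmatrix},\qquad \gamma=e^TS^{-1}e>0,\qquad \Delta=1-\frac{a^2\gamma}{\delta^2}.$$
Since $\Delta$ is the Schur complement of $\delta^2S\succ0$ in $W$, we have
$$\det W=\delta^{2h}\det(S)\,\Delta,\qquad\qquad W\succ0\iff\Delta>0. \tag{3.1}$$
Given a scaling matrix $D\in\mathbb R^{n\times n}$, the preconditioner $M=M_h^\sharp(a,\delta,D)$ of [4] is
$$M=\begin{cases}D\left[I_n-(R\,|\,u)(R\,|\,u)^T\right]D^T+(R\,|\,Du)\,W^{-1}(R\,|\,Du)^T,& h\le n-1,\\[4pt] RS^{-1}R^T,& h=n.\end{cases}$$
For $h\le n-1$ this makes sense exactly when $\Delta\neq0$, i.e. when $a\ne\pm\delta\gamma^{-1/2}$. We call such values of $a$ *admissible*. The main theorem also refers to the matrices
$$M_h=I_n-RR^T+RSR^T+a\,(uu_h^T+u_hu^T)\quad(h\le n-1),\qquad\qquad M_n=RSR^T.$$

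Let $h\le n-1$. Complete $(R\,|\,u)$ to an orthogonal matrix $(R\,|\,u\,|\,Z)$, and put $N=(R\,|\,Du\,|\,DZ)$. Since $ZZ^T=I_n-(R\,|\,u)(R\,|\,u)^T$, the definition of $M$ reads
$$M=N\,\mathrm{diag}\{W^{-1},I_{n-h-1}\}\,N^T. \tag{3.2}$$
When $D=I_n$ the matrix $N$ is orthogonal, so that $M^{-1}N=N\,\mathrm{diag}\{W,I_{n-h-1}\}$. The first $h$ columns of this equality, divided by $\delta^2$, are
$$QR=RS+\alpha\,ue^T,\qquad\text{where}\quad Q=\frac1{\delta^2}M^{-1},\quad \alpha=\frac a{\delta^2}. \tag{3.3}$$
This is relation (2.1), with $(Q,S,\alpha)$ in place of $(A,T,\rho)$.

**Theorem 3.1 [Main Theorem]** *Let $A$ be symmetric, let Assumption 2.1 hold, and let $\delta\ne0$. If $h\le n-1$, suppose that $a$ is admissible and $N$ is nonsingular. Then:*

*a) $M$ is symmetric and nonsingular. For $h\le n-1$ and $D=I_n$ we have $\det M=\delta^{-2h}\det(S^{-1})\,\Delta^{-1}$, while for $h=n$ we have $\det M=\det(S^{-1})$;*

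*b) if $D=I_n$ and $\delta=1$, then $M=M_h^{-1}$;*

*c) if $|a|<|\delta|\gamma^{-1/2}$, then $M\succ0$. For $h\le n-1$ and $D=I_n$ we have $\Lambda[M]=\Lambda[W^{-1}]\cup\Lambda[I_{n-h-1}]$;*

*d) if $h\le n-1$, $D=I_n$, and either $T\succ0$ or (E) holds, then at least $h-2$ singular values of $MA$ are equal to $1/\delta^2$;*

*e) if $h=n$, then $M=M_n^{-1}$, $\Lambda[M_n]=\Lambda[S]$ and $\Lambda[MA]=\Lambda[AM]\subseteq\{-1,+1\}$.*

**Proof:** Items *a)*, *b)*, *c)* and *e)* are direct verifications, given in the Appendix. We prove *d)*.

Let $x\in\mathbb R^h$ satisfy $e^Tx=0$. Then (2.1) and (3.3) give $ARx=RTx$ and $QRx=RSx$. Applying the same two relations once more,
$$\begin{aligned}A^2Rx&=RT^2x+\rho\,(e^TTx)\,u,\\ Q^2Rx&=RS^2x+\alpha\,(e^TSx)\,u.\end{aligned}$$
By (2.2) the first terms on the right coincide. Thus $(A^2-Q^2)Rx=0$ whenever
$$e^Tx=0\qquad\text{and}\qquad e^T(\rho T-\alpha S)\,x=0. \tag{3.4}$$
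These are two linear conditions on $x$, and $R$ is injective, so the kernel of $A^2-Q^2$ has dimension at least $h-2$. Finally, $M$ is nonsingular and
$$(MA)(MA)^T-\frac1{\delta^4}I_n=M\,(A^2-Q^2)\,M. \tag{3.5}$$
Hence $1/\delta^4$ is an eigenvalue of $(MA)(MA)^T$ of multiplicity at least $h-2$. □

**Remark 3.1** In [4, Theorem 3.1], item *d)* gives $h-3$ singular values for general $a$, and $h-2$ for $a=0$. Both statements are contained in the one above.

### 3.1 Further spectral properties: the eigenvalues

We now use (3.3) for the eigenvalues of $MA$. We first record how $T$ and $S$ are related (compare [7]).

**Lemma 3.2** *Under Assumption 2.1, the vectors $x_i=X^{-T}e_i$, $i=1,\dots,h$, form a basis of $\mathbb R^h$ and satisfy $Tx_i=\sigma_iSx_i$. If (F) holds and the last block of $B$ is $1\times1$, then also $e^Tx_i=0$ for $i<h$.*

**Proof:** The matrix $X$ is nonsingular, $Tx_i=\theta_iXe_i$ and $Sx_i=|\theta_i|Xe_i$. Under the additional hypothesis, $Xe=LUe=Le=e$. Therefore $e^Tx_i=(X^{-1}e)^Te_i=e^Te_i=0$ for $i<h$. □

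The next theorem contains [4, Theorem 3.3]. As in the proof given there, we take $h\le n-1$. For $h=n$ the matrix $M$ does not depend on $\delta$, and item *e)* above applies.

**Theorem 3.3 [Eigenvalues]** *Under the hypotheses of Theorem 3.1, let $h\le n-1$ and $D=I_n$. Then:*

*i) at least $h-2$ eigenvalues of $MA$ lie in $\{-1/\delta^2,+1/\delta^2\}$;*

*ii) at least $h-1$ do so if (F) holds and the last block of $B$ is $1\times1$, in particular if $B$ is diagonal;*

*iii) if $T\succ0$, in particular if $A\succ0$, then at least $h-1$ eigenvalues of $MA$ are equal to $1/\delta^2$;*

*iv) if $T\succ0$ and $a=\delta^2\rho$, then at least $h$ eigenvalues of $MA$ are equal to $1/\delta^2$;*

*v) if $a=0$, then every eigenvalue $\lambda$ of $MA$ is real and, with $\sigma_{\min}=\min_i\sigma_i$ and $\sigma_{\max}=\max_i\sigma_i$,*
$$\min\left\{\frac{\sigma_{\min}}{\delta^2},\lambda_m(A)\right\}-\frac{|\rho|\sqrt\gamma}{|\delta|}\ \le\ \lambda\ \le\ \max\left\{\frac{\sigma_{\max}}{\delta^2},\lambda_M(A)\right\}+\frac{|\rho|\sqrt\gamma}{|\delta|}. \tag{3.6}$$

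**Proof:** For $\sigma=\pm1$ let $E_\sigma=\ker(T-\sigma S)$. By Lemma 3.2, $\mathbb R^h=E_{+1}\oplus E_{-1}$. Subtract $\sigma$ times (3.3) from (2.1), and multiply on the left by $M$. This gives
$$\left(MA-\frac{\sigma}{\delta^2}I_n\right)Rx=(\rho-\sigma\alpha)\,(e^Tx)\,Mu\qquad\text{for all }x\in E_\sigma. \tag{3.7}$$
Since $R$ is injective, it suffices for *i)*–*iv)* to count independent vectors $x$ for which the right-hand side vanishes.

For *i)*, the condition $e^Tx=0$ lowers the dimension of each of $E_{+1}$ and $E_{-1}$ by at most one. For *ii)*, take $x_1,\dots,x_{h-1}$ from Lemma 3.2. For *iii)*, we have $S=T$ and $E_{+1}=\mathbb R^h$, so we take $e_1,\dots,e_{h-1}$. For *iv)*, in addition $\rho=\alpha$, so every $x\in\mathbb R^h$ will do.

In item *v)* we have $M^{-1}=\delta^2RSR^T+I_n-RR^T\succ0$. Thus $MA$ is similar to the symmetric matrix $M^{1/2}AM^{1/2}$, and $\lambda$ is real. Choose a real vector $v$ with $Av=\lambda M^{-1}v$ and $v^TM^{-1}v=1$. Write $v=Rx+y$ with $R^Ty=0$, and put
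$$p=|\delta|\,(x^TSx)^{1/2},\qquad q=\|y\|,$$
so that $p^2+q^2=1$. By (2.1),
$$\lambda=v^TAv=x^TTx+y^TAy+2\rho\,(e^Tx)(u^Ty).$$
The definition of $S$ gives $\sigma_{\min}\,x^TSx\le x^TTx\le\sigma_{\max}\,x^TSx$. Hence the sum of the first two terms lies between the convex combinations
$$\frac{\sigma_{\min}}{\delta^2}\,p^2+\lambda_m(A)\,q^2\qquad\text{and}\qquad\frac{\sigma_{\max}}{\delta^2}\,p^2+\lambda_M(A)\,q^2.$$
By the Cauchy–Schwarz inequality, $|e^Tx|\le\sqrt\gamma\,p/|\delta|$ and $|u^Ty|\le q$. Since $2pq\le1$, the third term has modulus at most $|\rho|\sqrt\gamma/|\delta|$, and (3.6) follows. □

**Remark 3.2** In [4] this theorem is stated only for case (F) and for $|a|<|\delta|\gamma^{-1/2}$. The error term in *v)* appears there as $O([\rho_{h+1}^2+\rho_{h+2}^2]^{1/2})$, where $\rho_{h+1}=\rho$ and $\rho_{h+2}$ is the next Lanczos coefficient. The constant implied by the proof in [4] depends on $\delta$ and on the last block of $B$. The same is true of $\sqrt\gamma/|\delta|$, because in case (F) we have $L^{-1}e=e$, and hence $\gamma=e^TU\,\mathrm{diag}\{|\theta_i|^{-1}\}\,U^Te$. Thus (3.6) implies the bound of [4], with an explicit constant and without $\rho_{h+2}$.

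## 4 Some additional remarks: sharpness of the counts

This section is not needed for the proofs above. It shows that neither of the two counts $h-2$ can be raised in general.

**Proposition 4.1 [Sharpness]** *In the setting of item d) of Theorem 3.1, let $n=h+1\ge3$, $a=0$ and $\rho\ne0$, and let $T$ be tridiagonal and irreducible. Then exactly $h-2$ singular values of $MA$ are equal to $1/\delta^2$.*

**Proof:** Here $N=(R\,|\,u)$ and $N^TQN=\mathrm{diag}\{S,\delta^{-2}\}$. With $t=u^TAu$, relations (2.1) and (2.2) give
$$N^T(A^2-Q^2)N=\begin{pmatrix}\rho^2ee^T&\rho\,(T+tI_h)e\\ \rho\,e^T(T+tI_h)&\rho^2+t^2-\delta^{-4}\end{pmatrix}.$$
This matrix vanishes outside its trailing $3\times3$ block. Setting $\beta=e_{h-1}^TTe\ne0$, that block has the form
$$\begin{pmatrix}0&0&\rho\beta\\0&\rho^2&*\\ \rho\beta&*&*\end{pmatrix},$$
and its determinant is $-\rho^4\beta^2\ne0$. The kernel of $A^2-Q^2$ therefore has dimension $n-3=h-2$, and (3.5) gives the result. □

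Indefinite instances exist for every $h\ge2$. Take $(R\,|\,u)=I_{h+1}$, and let $A$ be tridiagonal with diagonal $(2,\dots,2,-1)$ and off-diagonal entries equal to $1$.

**Remark 4.1** For the eigenvalues, take $h=2$, $(R\,|\,u)=I_3$ and
$$A=\begin{pmatrix}0&1&0\\1&0&1\\0&1&1\end{pmatrix}.$$
Case (F) holds with $L=I_2$ and $B=T$, so that $S=I_2$ and $M_2^\sharp(0,1,I_3)=I_3$. The characteristic polynomial $\lambda^3-\lambda^2-2\lambda+1$ of $A$ vanishes at neither $+1$ nor $-1$. Hence $h-2$ cannot be replaced by $h-1$ in item *i)* of Theorem 3.3. The example also shows that the count $h-1$ stated in [4, Corollary 4.2 d)] needs an additional hypothesis, such as the one in item *ii)*.

## 5 Relation between our proof and the original one

The factorization (3.2), the Schur complement in (3.1) and the passage to $(MA)(MA)^T$ are all in [4]. Our treatment of items *a)*, *b)*, *c)* and *e)* is essentially the one given there.

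The difference lies in item *d)*. The proof in [4] continues the Lanczos recurrence beyond step $h$, in order to describe the blocks of $N^TA^2N$. It then inverts $W$ explicitly, and expands the leading block of $N^TMA^2MN$ as a low-rank modification of a multiple of the identity. Finally, it computes three coupling columns and applies an auxiliary lemma on multiplicities, with a separate discussion of $a=0$.

None of these steps is needed here. Identity (3.5) moves both factors $M$ outside, where they do not affect the rank. What remains involves $W$, through (3.3), and not $W^{-1}$.

This also explains the improved count. In our variables, the three vectors excluded in [4] correspond to the conditions $e^Tx=0$, $e^TTx=0$ and $e^TSx=0$. By (3.4), a single linear combination of the last two is enough.

For the eigenvalues, [4] factors $W^{-1}$ and computes a symmetric block matrix similar to $MA$. It then uses the theorems of Weyl, Gershgorin and Poincaré for item *v)*. Here these steps are replaced by (3.7) and one Rayleigh quotient.

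## 6 Conclusions

The clustering properties of the unscaled AINV$\mathcal K$ preconditioners follow from comparing the two relations
$$AR=RT+\rho\,ue^T,\qquad\qquad QR=RS+\alpha\,ue^T.$$
One application of each gives the eigenvalues $\pm1/\delta^2$. When $S^2=T^2$, two applications give at least $h-2$ singular values equal to $1/\delta^2$, for every admissible $a$, and this count cannot be improved in general.

## A Appendix

**Proof of items a), b), c) and e) of Theorem 3.1.**

Suppose first that $h\le n-1$. By (3.2), $M$ is congruent to $\mathrm{diag}\{W^{-1},I_{n-h-1}\}$, and it is orthogonally similar to that matrix when $D=I_n$. Together with (3.1), this gives *a)* and *c)*.

For *b)*, let $D=I_n$ and $\delta=1$. Using $Re=u_h$ and $uu^T+ZZ^T=I_n-RR^T$, we obtain
$$M^{-1}=N\,\mathrm{diag}\{W,I_{n-h-1}\}\,N^T=RSR^T+a\,(uu_h^T+u_hu^T)+uu^T+ZZ^T=M_h.$$

Suppose now that $h=n$, so that $R$ is orthogonal. Then $M=RS^{-1}R^T$ and $M_n=RSR^T$ are inverse to each other, and are orthogonally similar to $S^{-1}\succ0$ and $S$, respectively. This gives *a)*, *b)*, *c)* and the first two statements of *e)*. Finally, Lemma 3.2 yields
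$$MA\,Rx_i=RS^{-1}Tx_i=\sigma_i\,Rx_i,\qquad i=1,\dots,n.$$
Hence the eigenvalues of $MA$, and those of its transpose $AM$, are $\sigma_1,\dots,\sigma_n\in\{-1,+1\}$. □

## References

[1] M. Al-Baali, A. Caliciotti, G. Fasano, and M. Roma, *A class of approximate inverse preconditioners based on Krylov-subspace methods for large-scale nonconvex optimization*, SIAM Journal on Optimization, 30 (2020).

[2] J. Baglama, D. Calvetti, G. Golub, and L. Reichel, *Adaptively preconditioned GMRES algorithms*, SIAM Journal on Scientific Computing, 20 (1998), pp. 243–269.

[3] G. Fasano and M. Roma, *A class of preconditioners for large indefinite linear systems, as by-product of Krylov subspace methods: Part I*, Working Paper 4/2011, Department of Management, Università Ca' Foscari Venezia, 2011.

[4] G. Fasano and M. Roma, *AINV$\mathcal K$: a class of approximate inverse preconditioners based on Krylov-subspace methods, for large indefinite linear systems*, preprint, Optimization Online, 2012.

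[5] G. Fasano and M. Roma, *Preconditioning Newton–Krylov methods in nonconvex large scale optimization*, Computational Optimization and Applications, 56 (2013), pp. 253–290.

[6] G. Fasano and M. Roma, *A novel class of approximate inverse preconditioners for large positive definite linear systems in optimization*, Computational Optimization and Applications, 65 (2016).

[7] P. E. Gill, W. Murray, D. B. Ponceleón, and M. A. Saunders, *Preconditioners for indefinite systems arising in optimization*, SIAM Journal on Matrix Analysis and Applications, 13 (1992), pp. 292–311.

[8] S. Gratton, A. Sartenaer, and J. Tshimanga, *On a class of limited memory preconditioners for large scale linear systems with multiple right-hand sides*, SIAM Journal on Optimization, 21 (2011), pp. 912–935.

[9] E. Vecharynski and A. V. Knyazev, *Absolute value preconditioning for symmetric indefinite linear systems*, SIAM Journal on Scientific Computing, 35 (2013); arXiv:1104.4530.
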